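# Optimal Distributed Experimentation with Few Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

A central planner who can only withdraw options can make myopic agents experiment efficiently, provided that their number grows with the time horizon. We ask what the planner can guarantee when the number of agents is fixed. We work in the Brownian bandit model of Lobel, Mani and Reed, and show that the planner then faces a secretary problem with one queue per agent. For every number of agents, we determine the largest long-run share of effort on the best arm that can be guaranteed over all drifts and all numbers of arms. It is $1/e$ for one agent, $0.652$ for two and $0.831$ for three. The optimal policy sometimes discards an arm that every agent favors and that is the best one seen so far. We also determine the exact tradeoff between the guarantee and the risk of discarding the best arm. With vanishing risk, the guarantee is $0$ for one agent and exactly $1/2$ for two. Finally, with one agent the optimal worst-case expected rank of the arm in use is the secretary constant $3.8695\ldots$

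## 1. Introduction

Agents who always take the action that looks best to them soon stop learning. A central planner who observes all of them can restart learning by withdrawing actions. Lobel et al. [2025] introduced this control in a continuous-time bandit model. They show that about $12\log T$ agents suffice for logarithmic regret over a horizon $T$, and that with $o(\log T)$ agents the worst-case regret is nearly linear.

The planner often cannot choose the number of agents. A rare disease may be treated at two or three centers while dozens of drugs are candidates. Logarithmic expected regret is then out of reach. The regulator still needs to know what fraction of patients can be brought to the best drug, and whether that fraction vanishes as the list of candidates grows.

We answer this question exactly. Our starting point is that each myopic agent behaves like a queue of arms. The agent settles on the available arm at the head of its queue and reveals little about the arms behind it. When two agents settle on different arms, the planner can discard the worse one. The difficulty arises when all agents settle on the best arm seen so far. The planner must then keep that arm and learn essentially nothing more, or give it up forever. This is the dilemma of the secretary problem, except that there are several queues and their orders depend on the unknown drifts.

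The optimal policy asks whether the unanimous choice had a lucky start. If the agents' estimates of the arm never fell far, they had little reason to try anything else, and the planner discards it. Otherwise the planner keeps it. The resulting guarantees hold for every drift vector and every number of arms.

| Number of agents | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Optimal guaranteed share of effort on the best arm | $1/e$ | 0.652 | 0.831 | 0.922 |
| Risk of discarding the best arm that this requires | $1/e$ | 0.123 | 0.029 | 0.005 |
| Optimal guaranteed share with vanishing risk | 0 | $1/2$ | 0.809 | 0.919 |

Without a planner the guaranteed share is zero for any number of agents, since it can be as low as $1/J$ with $J$ arms. We prove that no policy improves on the table, even if all drifts are far apart. We also find the whole frontier between its first and last rows, and with it the exact worst-case coefficient of the linear regret.

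A planner is therefore useful even with a single agent, contrary to Theorem 7 of Lobel et al. [2025]. In fact, it can reduce the worst-case expected rank of that agent's arm from order $J$ to less than four.

## 2. Related Work

Exploration by self-interested agents has been induced through payments (Frazier et al. [2014]) and through the control of information (Kremer et al. [2014], Immorlica et al. [2020]). Without intervention, greedy learning fails with positive probability (Banihashem et al. [2023]), even when agents explore within short episodes (Banihashem et al. [2026]). We compute how much of this failure a planner can remove by discarding arms.

The closest paper is Lobel et al. [2025]. We use their model and their description of a myopic agent through running minima, which builds on Mandelbaum [1987]. They observe that an agent settles on the arm whose estimate has the largest all-time minimum, and they compute the law of that minimum. For a fixed number of agents, their conclusions about the planner are negative. To our knowledge, the optimal guarantee in this regime and its link to secretary problems are new.

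The one-agent threshold is that of the $1/e$-law of Bruss [1984], in which arrival times are independent of quality. Our rank result uses Chow et al. [1964] and Gianini and Samuels [1976]; see Bruss and Samuels [1987] for the related minimax theory with an unknown number of options. Non-uniform arrival orders are studied by Kesselheim et al. [2015] and Pinsky [2026]. The nearest relative of our problem with several agents is the returning secretary problem of Vardi [2014], whose value with two arrivals per candidate is $0.768$. There all arrivals form one stream. Here an arm that is kept blocks its agent's queue, and the value with two agents is smaller.

Several of our tools have precedents. We use the independence of records (Rényi [1962]) in its multivariate form (Goldie and Resnick [1989]). Gnedin [2007] weights multivariate chain records by a product of uniforms and finds a threshold by comparing the chances of zero and one further record. Our threshold has the same flavor, although the record process differs. Our upper bound is a duality argument in the spirit of Buchbinder et al. [2014], applied to a ladder of values cut at a random height, which is a familiar device in online selection. The Ramsey argument in Section 6 follows Moran et al. [1985].

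## 3. Model

We use the model of Lobel et al. [2025]. There are $I\ge1$ agents and $J\ge2$ arms with unknown drifts $\boldsymbol\mu\in\mathbb R^J$. After effort $s$ on arm $j$, agent $i$ has cumulative reward and drift estimate
$$R^i_j(s)=\mu_js+B^i_j(s),\qquad \hat\mu^i_j(s)=\frac{R^i_j(s)}{1+s},$$
where the $B^i_j$ are independent standard Brownian motions. Its cumulative efforts $\tau^i_j(t)$ satisfy $\sum_j\tau^i_j(t)=t$. We write $\tau^f_j=\sum_i\tau^i_j$.

Each agent always works on an available arm with the highest estimate. We use the following pathwise form of this rule (Mandelbaum [1987]; Lobel et al. [2025], Section 4.1). For $x\le0$, let
$$\sigma^i_j(x)=\inf\{s\ge0:\hat\mu^i_j(s)<x\}.$$
The agent lowers a level $x$ continuously from $0$. At each level it works on the available arms, in order of their labels, until the effort on each arm $j$ reaches $\sigma^i_j(x)$. The level $L^i(t)$ at time $t$ is the common running minimum of the agent's estimates of the available arms.

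The planner observes all past efforts and rewards. It may discard arms irrevocably at any time, but must keep at least one. A policy $\pi$ specifies such a rule for each $J$ and each horizon $T$. It may use an independent random seed. The number of agents is fixed throughout.

We rank arms by drift, with ties resolved in favor of the smaller label, and write $\{r\}$ for the $r$th best arm. The *share* and the *risk* of a policy are
$$S_\pi(T,\boldsymbol\mu)=\frac{\mathbb E[\tau^f_{\{1\}}(T)]}{IT},\qquad \rho_\pi(T,\boldsymbol\mu)=\mathbb P(\text{arm }\{1\}\text{ is discarded by time }T).$$
The regret $\tilde Z_\pi(T,\boldsymbol\mu)=\sum_j(\mu_{\{1\}}-\mu_j)\mathbb E[\tau_j^f(T)]$ satisfies
$$(\mu_{\{1\}}-\mu_{\{2\}})(1-S_\pi)\le \frac{\tilde Z_\pi}{IT}\le(\mu_{\{1\}}-\mu_{\{J\}})(1-S_\pi).\tag{1}$$

For $\beta\in[0,1]$, let $\Pi_\beta$ be the set of policies with $\limsup_{T\to\infty}\rho_\pi(T,\boldsymbol\mu)\le\beta$ for every $J$ and $\boldsymbol\mu$. Thus $\Pi_1$ contains all policies. The confidence-bound policy of Lobel et al. [2025] lies in $\Pi_0$, by their Corollary 3.

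## 4. Myopic Agents as Queues

In this section we describe what the agents do and what the planner can see under an arbitrary policy. All proofs are in the appendix.

### 4.1 Structural Results

Let $M^i_j=\inf_{s\ge0}\hat\mu^i_j(s)$. The *queue* of agent $i$ lists the arms in decreasing order of $M^i_j$. It does not depend on the policy.

**Lemma 1.**

*(i) For $x\le0$, $\mathbb P(M^i_j<x)=F(\mu_j,x)$, where $F(\mu,x)=\exp\big(2x(\mu-x)^+\big)$. Almost surely the $M^i_j$ are negative, distinct and attained.*

*(ii) There is an almost surely finite random variable $C$, the same for all policies, such that while arm $j$ is available, each agent's total effort on the arms behind $j$ in its queue is at most $C$.*

*(iii) The time at which $j$ is discarded, if any, and the history until then depend on each path $R^i_k$, $k\neq j$, only through that path stopped at $\sigma^i_k(M^i_j)$.*

We say that $j$ *hides* $k$ if $j$ is ahead of $k$ in every queue. This relation is transitive. An arm is a *record* if it hides every better arm, so the best arm is always a record. While any other record is available, the best arm receives only bounded effort.

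The law of the queues depends on $\boldsymbol\mu$. To remove this dependence, we define the *quantiles* and the *weight* of arm $j$ by
$$U^i_j=F(\mu_j,M^i_j),\qquad W_j=\prod_{i=1}^I U^i_j.$$
The quantiles are independent and uniform on $[0,1]$. The weight is the conditional probability that $j$ would hide an independent copy of itself. A large weight thus indicates a lucky start.

**Lemma 2.** *Almost surely, if arm $j$ is ahead of a better arm $k$ in the queue of agent $i$, then $U^i_j>U^i_k$.*

Hence every record is also a record of the quantiles. This is why a rule designed for nearly equal drifts will work for all drifts.

### 4.2 Hidden Arms

The planner does see a finite piece of each hidden arm's paths. The next lemma controls the information in that piece. Here $\mathbb E_a$ refers to a single path with drift $a$.

**Lemma 3.** *Let $0<a<a'$, $x<0$ and $\sigma=\sigma(x)$. There is a function $\Lambda\in[0,1]$ of the path stopped at $\sigma$ such that, for every bounded function $f$ of that stopped path,*
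$$\mathbb E_{a'}[f;\sigma<\infty]=\mathbb E_a[f\Lambda;\sigma<\infty].$$
*If $0\le f\le1$, then $0\le\mathbb E_a[f;\sigma<\infty]-\mathbb E_{a'}[f;\sigma<\infty]\le(a'-a)/a$.*

## 5. A Fixed Number of Agents with a Central Planner

### 5.1 The Optimal Guarantee

Let $W$ be a product of $I$ independent uniform variables on $[0,1]$. Define
$$p_r=\prod_{j=2}^r\left(1-j^{-I}\right),\qquad \varphi(w)=1-\sum_{r\ge1}p_rw^r,$$
with $p_1=1$. Since $p_r\ge1/r$, the function $\varphi$ decreases continuously from $1$ to $-\infty$ on $[0,1)$. Let $w^*$ be its zero, and let $w_\beta$ be the smallest $w\ge w^*$ with $\mathbb P(W>w)\le\beta$. Set
$$v_I(\beta)=\mathbb E[\varphi(W);W\le w_\beta]=\int_0^{w_\beta}\varphi(w)\frac{(-\log w)^{I-1}}{(I-1)!}\,dw.$$
Our main result is the following.

**Theorem 1.** *For every $I\ge1$ and $\beta\in[0,1]$,*
$$\max_{\pi\in\Pi_\beta}\ \inf_{J,\boldsymbol\mu}\ \liminf_{T\to\infty}S_\pi(T,\boldsymbol\mu)=v_I(\beta).$$
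*Moreover, with the supremum taken over non-constant drift vectors,*
$$\min_{\pi\in\Pi_\beta}\ \sup_{J,\boldsymbol\mu}\ \limsup_{T\to\infty}\frac{\tilde Z_\pi(T,\boldsymbol\mu)}{IT(\mu_{\{1\}}-\mu_{\{J\}})}=1-v_I(\beta).$$

The theorem combines the upper bound of Section 5.2 with the policy of Section 5.3. The following identities drive the upper bound and evaluate the case of vanishing risk.

**Lemma 4.** *We have $\mathbb E[\varphi(W)]=\prod_{j\ge2}(1-j^{-I})$. For $0\le w<1$, we have $\mathbb E[\varphi(wW)]\ge0$ and*
$$\varphi(w)+\sum_{r\ge1}w^r\,\mathbb E[\varphi(wW)]=1.\tag{2}$$

In particular $v_I(0)=\prod_{j\ge2}(1-j^{-I})$. With one agent, $\varphi(w)=1+\log(1-w)$, and so
$$v_1(\beta)=\beta\log(1/\beta)\quad\text{for }0<\beta\le1/e,\qquad v_1(\beta)=1/e\quad\text{for }\beta\geq 1/e.$$
With two agents, $\varphi(w)=1-\frac{w}{2(1-w)}+\frac12\log(1-w)$. For $I=1,2,3,4$ the thresholds $w^*$ are approximately $0.632$, $0.547$, $0.520$ and $0.509$. The table in the introduction reports $v_I(1)$, $\mathbb P(W>w^*)$ and $v_I(0)$.

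Since $\varphi(w)\le1-w$, we also have
$$1-\sum_{j\ge2}j^{-I}\le v_I(0)\le v_I(1)\le1-2^{-I}.$$
Asymptotically, each additional agent halves the loss.

### 5.2 An Upper Bound for All Policies

The next result bounds the share of any policy after charging a price $\lambda$ for its risk.

**Theorem 2.** *Fix $\lambda\ge0$ and $\epsilon,\Delta>0$. For every sufficiently large $J$, there are a finite set $\mathcal M\subset\mathbb R^J$ and a time $T_0$ with the following properties.*

*(i) For each $\boldsymbol\mu\in\mathcal M$, any two drifts differ by at least $\Delta$, and $\mu_{\{1\}}-\mu_{\{2\}}\ge(1-\epsilon)(\mu_{\{1\}}-\mu_{\{J\}})$.*

*(ii) For every policy $\pi$ and $T\ge T_0$, some $\boldsymbol\mu\in\mathcal M$ satisfies*
$$S_\pi(T,\boldsymbol\mu)-\lambda\rho_\pi(T,\boldsymbol\mu)\le\mathbb E[\max\{\varphi(W),-\lambda\}]+\epsilon.$$

Thus separation between the drifts does not by itself improve the guarantee.

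The proof places a ladder of good arms, of unknown height, among many poor arms. Suppose that the agents have settled on a rung of weight $w$. The evidence cannot distinguish a ladder that ends there from one with $r$ further rungs hidden behind it, except through the probability of their being hidden, which is about $w^r$. Identity (2) then serves as a dual certificate.

### 5.3 The Proposed Policy

Fix a threshold $w\in(0,1]$ and a period length $h=h_T$ with $h_T\to\infty$ and $h_T=o(T)$. The planner acts only at the review times $h,2h,\ldots$

At a review, an agent's *favorite* is the arm on which it spent the most effort during the last period. For an arm $j$ that is or has been a favorite, let $\tilde\mu_j$ be the estimate held by the agent with the most cumulative effort on $j$. Its *score* is $\tilde\mu_j-jh^{-1/3}$, where the second term serves only to separate equal drifts. The *leader* is the arm with the highest score among all past and present favorites, including discarded ones. Remaining ties are resolved by label.

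**Definition 1.** Central planner's policy $\pi^w$: *At each review time $t$, as long as two or more arms remain, proceed as follows.*

1. *If some agent's favorite is not the leader, discard one such favorite.*
2. *Otherwise the leader $j$ is every agent's favorite. Compute $\tilde W=\prod_iF(\tilde\mu_j,L^i(t))$. If $\tilde W>w$, discard $j$. If $\tilde W\le w$, stop and never discard again.*

The policy makes at most $J-1$ reviews. When the periods are long, its estimates are correct.

**Lemma 5.** *Almost surely, for all sufficiently large $h$, the following hold at every review of a policy that acts only at reviews. The favorite $j$ of agent $i$ is the first available arm in its queue, and $L^i(t)=M^i_j$. Scores order arms as their ranks do. Moreover, $\tilde\mu_j-\mu_j\to0$ as $h\to\infty$, uniformly over reviews and scored arms.*

**Theorem 3.** *For every $J$, $\boldsymbol\mu\in\mathbb R^J$ and $w\in(0,1]$, the policy $\pi^w$ satisfies $\limsup_{T}\rho_{\pi^w}(T,\boldsymbol\mu)\le\mathbb P(W>w)$ and*
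$$\liminf_{T\to\infty}\mathbb P\Big(\sum_{j\ne\{1\}}\tau^f_j(T)\le IJh_T\Big)\ge\mathbb E[\varphi(W);W\le w].$$

Taking $h_T=\log T$ and $w=w_\beta$ gives a second reading of $v_I(\beta)$. With at least this limiting probability, the realized effort on suboptimal arms is at most $IJ\log T$, which is of the order of the centralized benchmark.

## 6. Single Agent with a Central Planner

Theorem 7 of Lobel et al. [2025] asserts that with one agent no policy reduces the linear coefficient of the regret. Our results confirm that the worst-case regret is linear, but they show that the coefficient can be reduced.

For example, take drifts $(11,10,10)$ in any order. Their Theorem 4, together with the Gaussian tail bound $\sqrt{2\pi}e^{u^2/2}\Phi(-u)\le1/u$, shows that an unassisted agent settles on the best arm with probability at most $11/31$. Its regret is therefore at least $0.645T-o(T)$. Under $\pi^{w^*}$ the regret is at most $0.633T+o(T)$.

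The planner's effect is much larger if good arms other than the best also count. Define the *average rank*
$$A_\pi(T,\boldsymbol\mu)=\frac1T\sum_{r=1}^J r\,\mathbb E[\tau_{\{r\}}(T)].$$
Without a planner, it is close to $(J+1)/2$ when the drifts are nearly equal.

**Theorem 4.** *With a single agent,*
$$\min_\pi\ \sup_{J,\boldsymbol\mu}\ \limsup_{T\to\infty}A_\pi(T,\boldsymbol\mu)=\kappa,\qquad\text{where }\ \kappa=\prod_{r\ge1}\Big(1+\frac2r\Big)^{1/(r+1)}=3.8695\ldots$$

The policy treats $1-U_j$ as the arrival time of arm $j$ and applies the optimal rule for the infinite secretary problem. The arms do not reach the planner in the order of these times. However, Lemma 2 implies that on every sample path the discrepancy can only improve the rank of the selected arm.

## 7. Conclusion

We determined what a planner can guarantee by discarding arms when the number of myopic agents is fixed. Two agents secure half of the long-run effort for the best of arbitrarily many arms, with vanishing risk of withdrawing it. Doing better requires withdrawing arms that look best, and a threshold on their weight gives the optimal return on that risk.

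Our guarantees are limits in $T$ for each drift vector, and they are sharp as the number of arms grows. Two questions remain open. The first is the optimal guarantee for a given small number of arms. The second is the optimal average rank with several agents, where the planner may gain by keeping an inferior arm in reserve while other agents search.

## A. Appendix

### A.1 Proofs for Section 4

#### A.1.1 Proof of Lemma 1

(i) We have $\hat\mu(s)<x$ if and only if $B(s)<x-(\mu-x)s$. Brownian motion crosses this line with probability $e^{2x(\mu-x)}$ if $\mu>x$, and with probability one otherwise. The function $F$ is continuous and $F(\mu,\min\{0,\mu\})=1$. Hence the independent minima are distinct and satisfy $M<\min\{0,\mu\}$ almost surely. Since $\hat\mu(s)\to\mu$, the infimum is attained.

(ii) Since $\sigma^i_j(M^i_j)=\infty$, the level of agent $i$ cannot fall below $M^i_j$ while $j$ is available. During that time $\tau^i_k(t)\le\sigma^i_k(M^i_j)$, which is finite when $M^i_k<M^i_j$. Let $C$ be the sum of $\sigma^i_k(M^i_j)$ over all triples $(i,j,k)$ with $M^i_k<M^i_j$.

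(iii) Until $j$ is discarded, agent $i$ uses only levels $x\ge M^i_j$. The values $\sigma^i_k(x)$ at these levels, and the rewards collected, can be read from the stopped paths. The planner's decisions are functions of its seed and the past history. The claim follows by induction over the at most $J-1$ discards. ∎

Note that the map from the reward paths and the seed to the history does not involve $\boldsymbol\mu$.

#### A.1.2 Proof of Lemma 2

The function $F(\mu,x)$ is nonincreasing in $\mu$ and nondecreasing in $x$. If $\mu_k\ge\mu_j$ and $M^i_j>M^i_k$, then
$$U^i_j=F(\mu_j,M^i_j)\ge F(\mu_k,M^i_j)\ge F(\mu_k,M^i_k)=U^i_k.$$
Equality of the two ends has probability zero. ∎

#### A.1.3 Proof of Lemma 3

By Girsanov's theorem, the likelihood ratio of the stopped path on $\{\sigma<\infty\}$ is
$$\Lambda=\exp\Big((a'-a)R(\sigma)-\tfrac12(a'^2-a^2)\sigma\Big).$$
Since $R(\sigma)=x(1+\sigma)<0$, we have $\Lambda\le1$. For $0\le f\le1$, the difference in the lemma equals $\mathbb E_a[f(1-\Lambda);\sigma<\infty]$. It is nonnegative and at most
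$$F(a,x)-F(a',x)\le 2|x|(a'-a)e^{-2a|x|}\le\frac{a'-a}{a}.\qquad∎$$

### A.2 Proofs for Section 5

#### A.2.1 Proof of Lemma 4

Since $\mathbb E[W^r]=(r+1)^{-I}$, we have $p_r\mathbb E[W^r]=p_r-p_{r+1}$. Summing over $r$ shows that $\varphi(W)$ is integrable with mean $\lim_rp_r$. For $0<w<1$,
$$\mathbb E[\varphi(wW)]=1-\sum_{r\ge1}(p_r-p_{r+1})w^r=\frac{1-w}{w}\big(1-\varphi(w)\big)\ge0.$$
Multiplying by $\sum_{r\ge1}w^r=w/(1-w)$ gives (2). The case $w=0$ is immediate. ∎

#### A.2.2 Proof of Theorem 2

Let $z(w)=\max\{\varphi(w),-\lambda\}$, with $z(1)=-\lambda$, and let $\psi(w)=\mathbb E[z(wW)]$. Both functions are continuous on $[0,1]$ and bounded in absolute value by $1+\lambda$.

**The instances.** Let $K=\max\{2,1/\epsilon\}$. The integers $N<J$ and the number $b>0$ are chosen at the end. Put $a_l=b+J\Delta K^l$.

For a sequence $\mathbf j=(j_1,\dots,j_n)$ of distinct labels with $1\le n\le N$, let $\boldsymbol\mu(\mathbf j)$ give arm $j_l$ the drift $a_l$ and every other arm $k$ the drift $b+k\Delta$. The best arm is $j_n$. Let $\mathcal M$ consist of all these vectors.

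All gaps are at least $\Delta$. The top gap is at least $J\Delta(K^n-K^{n-1})$ and the range is at most $J\Delta K^n$. This proves (i).

Fix $\pi$ and $T$. Write $\mathbb E_n$ for expectation under $\boldsymbol\mu(\mathbf j)$ with $\mathbf j$ uniformly random of length $n$. Write $S_n$ and $\rho_n$ for the corresponding average share and risk.

**Step 1: dividing the horizon among records.** Let $Td_j$ be the time at which arm $j$ is discarded, with $d_j=1$ if it is never discarded. For $m\le n$, let $H_{m,n}$ be the event that $j_m$ hides all of $j_{m+1},\dots,j_n$. The event $H_{n,n}$ is certain. Define
$$D_m=\max_{l\le m}d_{j_l}1_{H_{l,m}},\qquad D_m^-=\max_{l<m}d_{j_l}1_{H_{l,m}},\qquad Y_m=D_m-D_m^-=(d_{j_m}-D_m^-)^+,$$
where $D_1^-=0$. These variables lie in $[0,1]$ and are functions of $j_1,\dots,j_m$, the reward paths and the seed.

On $H_{m,n}$, transitivity gives $1_{H_{l,m}}=1_{H_{l,n}}$ for $l\le m$. The following sum therefore telescopes:
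$$\sum_{m=1}^nY_m1_{H_{m,n}}=D_n.\tag{3}$$

Before time $TD_n^-$, an arm that hides $j_n$ is available, so by Lemma 1(ii) each agent spends at most $C$ on $j_n$. After time $Td_{j_n}$, arm $j_n$ receives no effort. Hence
$$S_n\le\mathbb E_n[Y_n]+\theta_T,\qquad \theta_T=\max_{\boldsymbol\mu\in\mathcal M}\mathbb E_{\boldsymbol\mu}[\min\{1,C/T\}].\tag{4}$$
The quantity $\theta_T$ does not depend on the policy and tends to zero as $T\to\infty$.

Since $z\ge-\lambda$, we have $zD_n\le z+\lambda(1-D_n)$. Also $D_n=1$ unless $j_n$ is discarded, and $W_{j_n}$ has the law of $W$. With (3), this gives
$$\sum_{m=1}^n\mathbb E_n\big[Y_m1_{H_{m,n}}z(W_{j_n})\big]\le\mathbb E[z(W)]+\lambda\rho_n.\tag{5}$$

**Step 2: removing the hidden rungs.** We claim that for $m<n\le N$,
$$\Big|\mathbb E_n\big[Y_m1_{H_{m,n}}z(W_{j_n})\big]-\mathbb E_m\big[Y_mW_{j_m}^{\,n-m}\psi(W_{j_m})\big]\Big|\le\eta,\qquad \eta=\frac{(1+\lambda)N}{\sqrt{J-N}}+\omega.\tag{6}$$
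Here $\omega$ depends on neither $\pi$ nor $T$, and $\omega\to0$ as $b\to\infty$ with $N$ and $J$ fixed.

Fix $\mathbf j=(j_1,\dots,j_m)$ and put $j=j_m$ and $r=n-m$. Let $\mathbf k=(k_1,\dots,k_r)$ be the remaining labels of the ladder.

The variable $Y_m$ depends on the paths of an arm $k$ outside $\mathbf j$ only through those paths stopped at $\sigma^i_k(M^i_j)$. Indeed, the events $H_{l,m}$ do not involve $k$. For $d_j$ the claim is Lemma 1(iii). For $d_{j_l}$ on $H_{l,m}$ it follows from the same lemma, because $M^i_{j_l}>M^i_j$ and so $\sigma^i_k(M^i_{j_l})\le\sigma^i_k(M^i_j)$.

For each $k$ outside $\mathbf j$ and each $l\le r$, let $\Lambda_{k,l}$ be the product over agents $i$ of the likelihood ratios in Lemma 3, taken with $a=b+k\Delta$, $a'=a_{m+l}$ and $x=M^i_j$. Let $\zeta_k$ be the conditional expectation of $z(W_k)$ when arm $k$ has drift $a_n$, given the paths of $j$ and the stopped paths of $k$. Put
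$$X_{k,l}=1\{j\text{ hides }k\}\Lambda_{k,l}\quad(l<r),\qquad X_{k,r}=1\{j\text{ hides }k\}\Lambda_{k,r}\zeta_k.$$
These are functions of the paths of $j$ and $k$ only.

Condition on the seed and on all arms outside $\mathbf k$, and apply Lemma 3 to the $rI$ remaining independent paths. This yields
$$\mathbb E_{\boldsymbol\mu(\mathbf j,\mathbf k)}\big[Y_m1_{H_{m,n}}z(W_{k_r})\big]=\mathbb E_{\boldsymbol\mu(\mathbf j)}\Big[Y_m\prod_{l=1}^rX_{k_l,l}\Big].$$
Neither $Y_m$ nor the measure on the right depends on $\mathbf k$. The average of the right side over $\mathbf k$ is therefore $\mathbb E_{\boldsymbol\mu(\mathbf j)}[Y_m\bar X]$, where $\bar X$ is the average of the products.

Now work under $\boldsymbol\mu(\mathbf j)$, conditionally on the paths of $j$. The vectors $(X_{k,l})_{l\le r}$ are independent across $k$. Put $u_l=\prod_iF(a_{m+l},M^i_j)$. By Lemma 3, $X_{k,l}$ has mean $u_l$ for $l<r$.

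If an arm with drift $a_n$ is conditioned to be hidden by $j$, its quantiles are independent and uniform on the intervals $[0,F(a_n,M^i_j)]$. Its weight then has the law of $u_rW$. Hence $X_{k,r}$ has mean $u_r\psi(u_r)$, and $\bar X$ has mean $u_1\cdots u_r\psi(u_r)$.

Each product is bounded in absolute value by $1+\lambda$, and products with disjoint label sets are independent. At most a fraction $r^2/(J-m)$ of the pairs of sequences $\mathbf k$ share a label. The conditional variance of $\bar X$ is thus at most $(1+\lambda)^2r^2/(J-m)$. As $0\le Y_m\le1$, the Cauchy–Schwarz inequality gives
$$\Big|\mathbb E_{\boldsymbol\mu(\mathbf j)}\big[Y_m\big(\bar X-u_1\cdots u_r\psi(u_r)\big)\big]\Big|\le\frac{(1+\lambda)N}{\sqrt{J-N}}.$$

Finally, Lemma 3 with $f=1$ gives $|u_l-W_j|\le IJ\Delta K^N/b$. The map $(u_1,\dots,u_r)\mapsto u_1\cdots u_r\psi(u_r)$ is uniformly continuous on $[0,1]^r$. Replacing each $u_l$ by $W_j$ therefore costs at most a quantity $\omega$ as described. Averaging over $\mathbf j$ proves (6).

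**Step 3: summing over heights.** Define
$$g_s(w)=z(w)+\sum_{r=1}^sw^r\psi(w),\qquad\delta_s=\mathbb E\big[(1-g_s(W))^+\big].$$
Since $z\ge\varphi$, Lemma 4 shows that for $w<1$ we have $\psi(w)\ge0$, and that $g_s(w)$ increases to a limit of at least $1$. Also $g_s\ge-\lambda$. Bounded convergence gives $\delta_s\to0$.

Sum (5) over $n\le N$ and apply (6). Then use $Y_mg_s\ge Y_m-(1-g_s)^+$ and (4):
$$N\,\mathbb E[z(W)]+\lambda\sum_{n=1}^N\rho_n\ \ge\ \sum_{m=1}^N\mathbb E_m\big[Y_mg_{N-m}(W_{j_m})\big]-N^2\eta\ \ge\ \sum_{m=1}^N(S_m-\theta_T-\delta_{N-m})-N^2\eta.$$
Therefore
$$\frac1N\sum_{n=1}^N(S_n-\lambda\rho_n)\le\mathbb E[z(W)]+\frac1N\sum_{s=0}^{N-1}\delta_s+\frac{(1+\lambda)N^2}{\sqrt{J-N}}+N\omega+\theta_T.$$
Choose $N$, $J$, $b$ and $T_0$ large, in this order, so that each of the last four terms is at most $\epsilon/4$ for $T\ge T_0$. The left side is an average of $S_\pi-\lambda\rho_\pi$ over $\mathcal M$, which proves (ii). ∎

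#### A.2.3 Proof of Lemma 5

Let $h/2$ exceed $C$ and all the efforts at which the minima $M^i_j$ are first attained. The available set is constant during a period. By Lemma 1(ii), agent $i$ spends more than $h/2$ of the period on the first available arm $j$ in its queue. Hence $j$ is its favorite and $L^i(t)=M^i_j$.

Every $\tilde\mu_j$ thus rests on effort at least $h/2$. By the law of the iterated logarithm, almost surely
$$\max_{i,j}\ \sup_{s\ge h/2}|\hat\mu^i_j(s)-\mu_j|=o(h^{-1/3}).$$
For large $h$, the scores therefore order unequal drifts correctly and equal drifts by label. ∎

#### A.2.4 Proof of Theorem 3

In this proof we index arms by rank, so that arm $1$ is the best. Almost surely no weight equals $w$. Fix such a sample path and take $T$ large. By Lemma 5 and the continuity of $F$, rule 2 of Definition 1 discards $j$ exactly when $W_j>w$.

Rule 2 is applied only to records. To see this, suppose that the leader $j$ is every agent's favorite. Every discarded arm was once a favorite and so is worse than $j$. All better arms are thus available, and $j$ is ahead of them in every queue.

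Once arm $1$ is a favorite, it is the leader. It can therefore be discarded only by rule 2, and only if $W_1>w$. The reverse Fatou lemma gives the bound on the risk.

Call $j$ a *quantile record* if $U^i_j>U^i_k$ for all $i$ and all $k<j$. By Lemma 2, every record is a quantile record. Let $E$ be the event that $W_1\le w$ and that every quantile record $j\ge2$ has $W_j>w$.

On $E$, the policy neither discards arm $1$ nor stops at another arm. By time $(J-1)h$ it has therefore finished, and arm $1$ is the first available arm in every queue. By Lemma 1(ii), each agent's total effort on other arms is at most $(J-1)h+C\le Jh$. By Fatou's lemma, it remains to bound $\mathbb P(E)$ from below.

For one agent, the events $\{U^i_j>\max_{k<j}U^i_k\}$ are independent and have probabilities $1/j$ (Rényi [1962]). The agents are independent. Hence the probability that none of $2,\dots,r$ is a quantile record is $p_r$.

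Let $\nu$ be the smallest quantile record in $\{2,\dots,J\}$, if there is one. Given its quantiles, arm $r+1$ is a quantile record with probability $W_{r+1}^r$. Conditionally on that event as well, the ratios $U^i_k/U^i_{r+1}$, $k\le r$, are independent and uniform. Thus
$$\mathbb P(\nu=r+1,\ W_\nu\le w)=p_r\,\mathbb E[W^r;W\le w].$$

Weights increase with the index along quantile records. So some quantile record $j\ge2$ has $W_j\le w$ exactly when $\nu$ exists and $W_\nu\le w$, and in that case $W_1\le w$ too. Therefore
$$\mathbb P(E)=\mathbb E\Big[1-\sum_{r=1}^{J-1}p_rW^r;\ W\le w\Big]\ge\mathbb E[\varphi(W);W\le w].\qquad∎$$

#### A.2.5 Proof of Theorem 1

By Theorem 3, the policy $\pi^{w_\beta}$ lies in $\Pi_\beta$ and has limiting share at least $v_I(\beta)$ in every instance. The right inequality in (1) gives its regret bound.

Conversely, let $\pi\in\Pi_\beta$. Since $\mathcal M$ is finite, a single $\boldsymbol\mu\in\mathcal M$ satisfies Theorem 2(ii) along a sequence $T\to\infty$. Along that sequence,
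$$\limsup S_\pi(T,\boldsymbol\mu)\le\mathbb E[\max\{\varphi(W),-\lambda\}]+\lambda\beta+\epsilon.$$

If $\beta>0$, take $\lambda=-\varphi(w_\beta)\ge0$. Either $\lambda=0$ or $\mathbb P(W>w_\beta)=\beta$. In both cases the right side equals $v_I(\beta)+\epsilon$.

If $\beta=0$, the right side tends to $\mathbb E[\varphi(W)]+\epsilon=v_I(0)+\epsilon$ as $\lambda\to\infty$, by dominated convergence.

Since $\epsilon$ is arbitrary, the first statement follows. The second follows from Theorem 2(i) and the left inequality in (1). ∎

### A.3 Proof of Theorem 4

We drop the agent index and use two known results.

(a) Let $\kappa_J$ be the minimal expected rank when $J$ items arrive in uniformly random order and a possibly randomized stopping rule observes only relative ranks. Then $\kappa_J\to\kappa$ (Chow et al. [1964]).

(b) Let $V_1,V_2,\dots$ be independent uniform arrival times, and put $r_j=|\{k\le j:V_k\le V_j\}|$. There are cutoffs $t_1\le t_2\le\cdots$ such that, among the indices with $V_j\ge t_{r_j}$, the index $j^*$ with the smallest $V_j$ exists almost surely and satisfies $\mathbb E[j^*]=\kappa$ (Gianini and Samuels [1976], Gianini [1977]).

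#### A.3.1 The Policy

Use the reviews and scores of Section 5.3. At a review with favorite $j$, record $\tilde V_j=1-F(\tilde\mu_j,L(t))$. Let $\tilde r_j$ be one plus the number of earlier favorites $k$ that have a higher score and satisfy $\tilde V_k<\tilde V_j$. Stop if $\tilde V_j\ge t_{\tilde r_j}$ or if $j$ is the last arm. Otherwise discard $j$.

For the analysis, index arms by rank and put $V_j=1-U_j$. Extend this sequence beyond $J$ by independent uniforms. Call $j$ *acceptable* if $V_j\ge t_{r_j}$.

By Lemma 2, every arm $k<j$ with $V_k<V_j$ is ahead of $j$ in the queue. By Lemma 5, almost surely for large $T$ we therefore have $\tilde r_j=r_j$ at each review. The policy then stops at the first acceptable arm in the queue, or at the last arm if none is acceptable. Call the selected arm $k$.

We claim that $k\le j^*$. This is clear if $j^*>J$. Otherwise $j^*$ is an acceptable arm, so $k$ is acceptable as well. If $k>j^*$, then $k$ is ahead of the better arm $j^*$, and Lemma 2 gives $V_k<V_{j^*}$. This contradicts the definition of $j^*$.

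All but $Jh_T=o(T)$ of the agent's effort goes to $k$. By bounded convergence, $\limsup_TA_\pi\le\mathbb E[j^*]=\kappa$.

#### A.3.2 The Lower Bound

Fix $J$ and $\delta>0$. Let $\gamma$ denote a permutation that lists the ranks of $J$ items in order of arrival. A randomized rule in (a) is the same as an array of stopping probabilities $q_t(\gamma)\ge0$, $1\le t\le J$, with two properties. First, $\sum_tq_t(\gamma)=1$. Second, $q_t(\gamma)=q_t(\gamma')$ whenever the first $t$ entries of $\gamma$ and $\gamma'$ have the same relative order.

The cost $\frac1{J!}\sum_{\gamma,t}\gamma_tq_t(\gamma)$ of such an array is at least $\kappa_J$. By compactness, there is $\epsilon\in(0,1)$ such that every array with entries in $[0,2]$ that satisfies these equations to within $3\epsilon$ has cost at least $\kappa_J-\delta$.

By Ramsey's theorem, choose $N$ so that every coloring of the $J$-subsets of $\{1,\dots,N\}$ with $(\lfloor2/\epsilon\rfloor+1)^{J\cdot J!}$ colors has a homogeneous set of size $J(J+1)$. Put $b=J\cdot J!\,N/\epsilon$.

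Fix $\pi$ and $T$. For a sequence $\mathbf y$ of $J$ distinct elements of $\{1,\dots,N\}$ and an ordering $\mathbf k$ of the labels, let $\mathbb E_{\mathbf k,\mathbf y}$ refer to the instance with $\mu_{k_s}=b+y_s$. Define
$$Q_t(\mathbf y)=\sum_{\mathbf k}\mathbb E_{\mathbf k,\mathbf y}\big[\tau_{k_t}(T)/T;\ \text{the queue is }\mathbf k\big].$$

Changing one entry $y_s$ with $s>t$ to any value in $[0,N]$ changes each summand by at most $N/b$. To see this, condition on the seed and on all arms other than $k_s$, which we may assume are in the required order. The indicator that the queue is $\mathbf k$ is then
$$1\{\sigma_{k_s}(M_{k_{s-1}})<\infty\}-1\{\sigma_{k_s}(M_{k_{s+1}})<\infty\},$$
where the second term is zero if $s=J$. By Lemma 1(iii), $\tau_{k_t}(T)/T$ is a function of the path of $k_s$ stopped at either of these times. By Lemma 3, the two resulting expectations move in the same direction, each by at most $N/b$. Consequently,
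$$|Q_t(\mathbf y)-Q_t(\mathbf y')|\le\epsilon\quad\text{if }\mathbf y\text{ and }\mathbf y'\text{ share their first }t\text{ entries}.\tag{7}$$

The same argument applies to every entry when the integrand is $1$, with the first indicator equal to one if $s=1$. Comparing with the instance in which all drifts equal $b$, where each queue has probability $1/J!$, gives
$$\Big|\sum_tQ_t(\mathbf y)-1\Big|\le\epsilon.\tag{8}$$

Color each $J$-subset by the numbers $\lfloor Q_t(\mathbf y)/\epsilon\rfloor$, indexed by $t$ and by the rank pattern of its ordering $\mathbf y$. Let $G$ be a homogeneous set of size $J(J+1)$. Fix a $J$-subset of $G$, and let $q_t(\gamma)$ be the value of $Q_t$ at its ordering with pattern $\gamma$.

Suppose that the first $t$ entries of $\gamma$ and $\gamma'$ have the same relative order. Both patterns can be realized in $G$ by sequences that share their first $t$ entries: use the $J$th, $2J$th, …, $tJ$th smallest elements of $G$ for those entries, and place the remaining entries in the gaps. Homogeneity and (7) give $|q_t(\gamma)-q_t(\gamma')|\le3\epsilon$. Together with (8), this shows that $q$ has cost at least $\kappa_J-\delta$.

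That cost equals the average of $A_\pi(T,\boldsymbol\mu)$ over the $J!$ assignments of the chosen drifts to the labels. So for every $T$, some $\boldsymbol\mu$ in the finite set $\{b+1,\dots,b+N\}^J$ has $A_\pi(T,\boldsymbol\mu)\ge\kappa_J-\delta$. One such vector recurs along a sequence $T\to\infty$. Letting $\delta\to0$ and $J\to\infty$ completes the proof. ∎
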